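# THE OPTIMAL CONVERGENCE RATE OF PREFERENCE-BASED ROBUST REINFORCEMENT LEARNING FROM PAIRWISE COMPARISONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal exponential rate of preference-based robust reinforcement learning with a $d$-dimensional linear reward and error-free comparisons. The Vertical Cutting Method for a Cuboid guarantees suboptimality of order $2^{-N/(d-1)}$ after $N$ queries. We introduce a Padded Cutting Method, under which the same max–min policy rule has suboptimality of order $4^{-N/(d-1)}$ in every Markov decision process, with no curvature or gap assumption. A lower bound for all randomized strategies matches this rate up to a factor $O(d^3)$ that is independent of $N$. For normalized features, accuracy $\eta$ therefore takes $\frac{d-1}{2}\log_2(1/\eta)\pm O(d\log d)$ comparisons in the worst case. A variant of the method is optimal on each individual problem up to an additive $O(d\log d+d\sqrt{\log(1/\eta)})$ queries. The method uses the decision model and oblique cuts, and we prove that deterministic strategies need both when $d\ge4$.

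## 1 Introduction

Reinforcement learning needs a reward function, and a decision-maker (DM) often finds it easier to compare two behaviors than to write one down. Finitely many comparisons leave a set of plausible rewards. Preference-based robust reinforcement learning (PbRRL) maximizes the smallest return over that set. Noisy answers lead to a confidence region (Zhu et al., 2023). Reliable answers lead to a polyhedron, as in conjoint analysis and preference robust optimization (Toubia et al., 2004; Armbruster & Delage, 2015).

The closest work is Anonymous (2026), which treats the polyhedral case. Its Vertical Cutting Method for a Cuboid (VCMC) bisects the $d-1$ free coordinates of the reward parameter in turn. For horizon $T$ and feature bound $\overline B_\phi$, its Theorem 3.3 bounds the suboptimality of the robust policy by
$$T\overline B_\phi\,(1+\sqrt{d-1})\sqrt{d-1}\;2^{-N/(d-1)} \tag{1}$$
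when $N$ is a multiple of $d-1$.

Several other methods also proceed by recovering the parameter. Shao et al. (2023) use binary search with policy comparisons, and Wei et al. (2026) develop a coordinate-wise polyhedral method. Ge et al. (2024) reach parameter error $\eta$ with $O(d\log(d/\eta))$ comparisons. Zilberstein et al. (2026) record an $\Omega(d\log(1/\eta))$ lower bound and adapt the sieve of Cohen-Addad et al. (2025), which works in a more restrictive query model. These order-of-magnitude bounds do not settle the convergence rate, because a constant factor in the query count changes the exponent of the error.

**Table 1:** Worst-case guarantees for normalized features, omitting absolute constants in the third row.

| | VCMC | This paper | Lower bound (this paper) |
|---|---|---|---|
| Queries | Axis-parallel cuts | Oblique cuts | Any binary questions |
| Policy | Max–min | Max–min | Any |
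| Suboptimality after $N$ queries | $d\,2^{-N/(d-1)}$ | $d^{5/2}\,4^{-N/(d-1)}$ | $d^{-1/2}\,4^{-N/(d-1)}$ |
| Queries for accuracy $\eta$, leading term | $(d-1)\log_2\frac1\eta$ | $\frac{d-1}2\log_2\frac1\eta$ | $\frac{d-1}2\log_2\frac1\eta$ |

Convex approximation suggests what the right exponent might be. In fixed dimension, some list of $O(\eta^{-(d-1)/2})$ policies contains an $\eta$-optimal policy for every reward (Dudley, 1974; Bronshteyn & Ivanov, 1976). There are also data structures of this size with $O(\log(1/\eta))$ search time (Arya et al., 2017; Abdelkader & Mount, 2026). The optimal rate needs much more, namely a search in which each halfspace test yields a full bit, up to a bounded total loss. There are two obstacles.

**Challenge 1: What shape should the final ambiguity set have?** If the optimal value is smooth in the parameter, a ball of radius about $\sqrt\eta$ suffices. Where the optimal policy switches, the set must be much thinner in some directions, and these directions vary with the unknown parameter. We find a cutting direction that is safe for all remaining parameters at once.

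**Challenge 2: How can the search avoid losing bits at every scale?** A constant loss per refinement would change the exponent. We show that the number of cells needing $t$ refinements decays exponentially in $t$. A weighted search then absorbs all the losses into one additive term.

The paper contributes the following results.

- The robust policy converges at rate $4^{-N/(d-1)}$, which is the square of the rate in (1) (Theorem 3.3).
- This exponent is optimal, and the exponent in (1) cannot be improved for VCMC (Theorem 4.1 and Proposition 4.2).
- On each individual problem, one covering number determines the optimal deterministic query count, with leading constant one and an explicit additive error (Theorem 4.3).

Section 2 sets up the problem, Section 3 presents the method and its rate, and Section 4 treats optimality. All proofs are in Appendix A.

## 2 Preference-based Robust Reinforcement Learning

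### 2.1 Markov Decision Process with Preferences

Consider a known Markov decision process (MDP) with horizon $T$, discount $\gamma\in[0,1]$ and any class of policies. Let $d\ge2$ and $m=d-1$.

**Assumption 2.1.** The reward is $\langle\theta^\star,\phi(s,a,s')\rangle$. The feature map $\phi$ is known and satisfies $\|\phi\|_2\le\overline B_\phi$. The parameter $\theta^\star$ is an unknown point of $\Theta_0=\{\theta\in[0,1]^d:\langle\mathbf 1,\theta\rangle=1\}$.

A trajectory has feature vector $\sum_{t<T}\gamma^t\phi(s_t,a_t,s_{t+1})$. Let $z(\pi)$ be its expectation under policy $\pi$, so that
$$\|z(\pi)\|_2\le B:=\overline B_\phi\sum_{t<T}\gamma^t\le T\overline B_\phi .$$
We take the set of vectors $z(\pi)$ to be closed, so that optimal policies exist, and write $K$ for its convex hull. Define
$$f(\theta)=\max_{z\in K}\langle\theta,z\rangle,\qquad g(\theta,z)=f(\theta)-\langle\theta,z\rangle,\qquad K(\theta,h)=\{z\in K:g(\theta,z)\le h\}.$$
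The suboptimality of $\pi$ is $\mathrm{SubOpt}(\pi)=g(\theta^\star,z(\pi))$. Bounds that display $B$ hold for general $B$. Everywhere else, including the proofs, the features are scaled so that $B=1$.

Let $\mathcal H=\{\theta:\langle\mathbf 1,\theta\rangle=1\}$, let $V=\mathbf 1^\perp$, and let $\mathbb B$ be the Euclidean unit ball of $V$. Volumes in $\mathcal H$ and $V$ are $m$-dimensional.

### 2.2 Pairwise Comparison Ambiguity Set

A query shows two alternatives, and its *cut* is the difference $v$ of their feature vectors.

**Assumption 2.2.** The response to a cut $v$ is a sign $\delta\in\{\pm1\}$ with $\delta\langle\theta^\star,v\rangle\ge0$. Ties may be answered either way.

**Assumption 2.3.** Every nonzero $v\in\mathbb R^d$ is a positive multiple of an available cut.

The cut $v-c\mathbf 1$ compares $\langle\theta^\star,v\rangle$ with a threshold $c$. The queries asked so far define the ambiguity set
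$$\widehat\Theta=\{\theta\in\Theta_0:\delta_n\langle\theta,v_n\rangle\ge0\text{ for all }n\},$$
which contains $\theta^\star$.

**Remark 2.4.** Assumption 2.3 holds for comparisons of single trajectories whenever the set of trajectory features has an interior point. The proof of (1) also needs its cuts to be available, but only those of the form $e_j-c\mathbf 1$. For single trajectories our assumption is therefore stronger, and Proposition 4.2 shows that some strengthening is unavoidable. If the DM can compare lotteries over trajectories, as in Shao et al. (2023), the assumption can be dropped (Corollary 3.4).

### 2.3 The Robust Policy and a Stopping Rule

As in Anonymous (2026), the output is any robust policy
$$\hat\pi\in\arg\max_\pi\ \min_{\theta\in\widehat\Theta}\ \langle\theta,z(\pi)\rangle. \tag{2}$$
We stop when the remaining parameters agree about which policies are good, even if those parameters are far apart.

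**Definition 2.5.** A set $A\subseteq\Theta_0$ is *$\varepsilon$-resolved* if $K(\theta',\varepsilon)\subseteq K(\theta,2\varepsilon)$ for all $\theta,\theta'\in A$.

**Lemma 2.6.** *If $\widehat\Theta$ is contained in an $\varepsilon$-resolved set, then every policy in (2) has $\mathrm{SubOpt}(\hat\pi)\le4\varepsilon$.*

## 3 Padded Cutting Method

The Padded Cutting Method (PCM) builds a tree of cells before meeting the DM and then searches it with comparisons.

Several of its tools are borrowed. Splitting the volume of a padded set comes from Liu et al. (2021), who pad with Euclidean balls. Choosing a query from a worst-regret pair is in the spirit of Boutilier et al. (2006). Weighted search is due to Gilbert & Moore (1959), and Seidel & Adamy (2000) obtained a sharp leading constant for the related problem of planar point location. The new ingredients are a padding that follows the shape of $K$ and the bound on the number of deep cells.

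### 3.1 Generation of the Cutting Direction

Fix a tolerance $\varepsilon>0$ and a radius $r>0$. For $\theta\in\Theta_0$, let
$$U_\theta=\{u\in r\mathbb B:\ |\langle u,z-z'\rangle|\le\varepsilon\ \text{ for all }z,z'\in K(\theta,\varepsilon)\}.$$
This symmetric convex body contains $\min(r,\varepsilon/2)\mathbb B$. It describes the parameter errors that are harmless at $\theta$, and it plays the role of the Macbeath regions in Arya et al. (2017).

For a nonempty polytope $A\subseteq\Theta_0$, define
$$h(A)=\max\{g(\theta,z'):\ \theta,\theta'\in A,\ z'\in K(\theta',\varepsilon)\}. \tag{3}$$
Then $A$ is $\varepsilon$-resolved exactly when $h(A)\le2\varepsilon$. Take a maximizer $(\theta,\theta',z')$ in (3) and a point $z\in K(\theta,0)$, and set $v(A)=z-z'$.

**Lemma 3.1.** *Suppose $h=h(A)>2\varepsilon$, and let $v=v(A)$. The range of $\langle v,\cdot\rangle$ on $A$ has length at least $h/2$. Moreover, $|\langle v,u\rangle|\le h$ for every $x\in A$ and every $u\in U_x$.*

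### 3.2 Algorithm: Padded Cutting Method

Fix an integer $k\ge4$ and put $\rho=1/(5mk)$. A node is a pair $(A,D)$ consisting of a *cell* $A\subseteq\Theta_0$ and a *padding* $D\subseteq V$. Its *padded cell* is the Minkowski sum $A+D$. There are two ways to start.

- The *plain start* has the single root $(\Theta_0,\rho r\mathbb B)$.
- The *grid start* divides $\mathcal H$ into a regular grid of closed cubes $Q$ of side $2\rho r/\sqrt m$. It has a root $(\Theta_0\cap Q,\rho r\mathbb B)$ for each cube that meets $\Theta_0$.

**Algorithm 1: PCM tree construction.** Apply the following steps to each root, and recursively to each child.

1. Given $(A,D)$, compute $h=h(A)$ and $v=v(A)$. If $h\le2\varepsilon$, the node is a leaf and the remaining steps are skipped.
2. Set $D'=\{u\in D:|\langle v,u\rangle|\le\rho h\}$.
3. Choose $c_1<\dots<c_{k-1}$ so that the hyperplanes $\langle v,\cdot\rangle=c_j$ divide $A+D'$ into $k$ parts of equal volume. Put $c_0=-\infty$ and $c_k=+\infty$.
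4. Create a child $(A_j,D')$ for each nonempty set $A_j=\{\theta\in A:c_{j-1}\le\langle v,\theta\rangle\le c_j\}$.

### 3.3 Query Generation

We use the following theorem of Gilbert & Moore (1959). Given consecutive intervals with positive weights $p_j$ summing to one, there is a search by threshold comparisons that reaches interval $j$ after at most $\log_2(1/p_j)+2$ comparisons.

With the grid start, add $m$ levels above the roots, which select the cube one grid coordinate at a time. Give each leaf weight $\omega=1$, and give each other node
$$\omega(\text{node})=4\sum_{\text{children}}\omega(\text{child}). \tag{4}$$
The children of any node are consecutive parallel slices of its cell. PCM moves to a child by a Gilbert–Moore search with $p_j$ proportional to the children's weights, asking the DM each threshold comparison. On reaching a leaf it returns the policy (2).

### 3.4 Convergence of PCM

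Depth is measured from the roots. Let $n_t$ be the total number of nodes at depth $t$.

**Proposition 3.2.** *Fix a root with padded cell $E_0$. Let $(A,D)$ be a node at depth $t$ below it, and let $E=A+D$.*

1. *For every $\theta\in A$, we have $\theta+\rho U_\theta\subseteq E\subseteq E_0$.*
2. *We have $\operatorname{vol}E\le(2/k)^t\operatorname{vol}E_0$.*
3. *Each point lies in the padded cells of at most $2^t$ nodes of depth $t$ below this root.*

*The tree is finite. Under Assumptions 2.1–2.3, PCM returns a policy with $\mathrm{SubOpt}(\hat\pi)\le4\varepsilon$ after at most*
$$\log_2\Big(4^m\sum_{t\ge0}4^tn_t\Big) \tag{5}$$
*queries.*

### 3.5 Convergence of the Learned Robust Policy

**Theorem 3.3 (Main theorem).** *There is an absolute constant $C$ with the following property. Suppose Assumptions 2.1–2.3 hold, and let $N\ge0$. With the grid start and suitable parameters, PCM asks at most $N$ queries and guarantees, for every $\theta^\star\in\Theta_0$,*
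$$\mathrm{SubOpt}(\hat\pi)\le C\,d^{5/2}B\;4^{-N/(d-1)}.$$
*For a target accuracy $\eta\in(0,2B]$, it needs at most $\frac{d-1}2\log_2(Cd^{5/2}B/\eta)$ queries.*

The proof takes $k=32$ and $r$ of order $\sqrt\varepsilon$, and shows that $n_t\le8^{-t}\,O(d^{5/2}/\varepsilon)^{m/2}$. The factor $8^{-t}$ pays for the factor $4^t$ in (5). The resulting constant, $C=2^{45}$, has not been optimized. The new bound is smaller than (1) for all $N\ge C'd\log d$, where $C'$ is another absolute constant.

**Corollary 3.4.** *Suppose Assumptions 2.1 and 2.2 hold, and the DM can compare lotteries over $d+1$ feasible trajectories by expected return. Without Assumption 2.3, $N$ queries suffice to find a policy with suboptimality at most $16Cd^3B\,4^{-N/(d-1)}$.*

## 4 Optimality

This section asks whether any strategy can do better, either in the worst case or on a given MDP.

**Optimality of the Exponent.** The first bound does not depend on the form of the questions.

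**Theorem 4.1.** *For every $d\ge2$, $T$ and $\gamma$, there is an MDP satisfying Assumptions 2.1 and 2.3 with the following property. For every randomized strategy that asks at most $N$ binary questions and outputs a policy $\pi$,*
$$\sup_{\theta^\star\in\Theta_0}\mathbb E\,\mathrm{SubOpt}(\pi)\ge\frac{B}{256\sqrt d}\,4^{-N/(d-1)}.$$

Together with Theorem 3.3, this shows that the minimax number of comparisons for accuracy $\eta\le B$ is
$$\frac{d-1}{2}\log_2\frac B\eta\ \pm\ O(d\log d).$$

**Comparison with VCMC.** The cuts of VCMC do not depend on the MDP, and they are parallel to the axes. Each property limits the rate, however the final policy is chosen.

**Proposition 4.2.** *Consider a deterministic strategy with at most $N$ cuts, and its worst-case suboptimality over problems satisfying Assumptions 2.1–2.3.*

1. *If its cuts depend, up to positive scaling, only on earlier responses and not on the MDP, this worst case is at least $\frac{B}{8d^{3/2}}2^{-N/(d-1)}$.*
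2. *If $d\ge3$ and every cut compares one of $\theta_1^\star,\dots,\theta^\star_{d-1}$ with a threshold, this worst case is at least $\frac{B}{4d^{3/2}}2^{-N/(d-2)}$.*

Part 1 shows that the exponent in (1) is exact for VCMC. Part 2 shows that, for $d\ge4$, axis-parallel cuts miss the optimal rate even when they are adapted to the MDP.

**Optimality on Each MDP.** Fix an MDP. Let $N^\star(\eta)$ be the least number of cuts with which a deterministic strategy can guarantee suboptimality at most $\eta$, for every $\theta^\star$ and every way of breaking ties. The strategy may be designed for this MDP and may output any mixture of policies. Let $M(\varepsilon)$ be the least number of $\varepsilon$-resolved sets that cover $\Theta_0$.

**Theorem 4.3.** *Suppose Assumptions 2.1–2.3 hold. Let $0<\eta\le B/2$, $\varepsilon=\eta/(4B)$ and $\ell=\log_2(1/\varepsilon)$. With the plain start, $r=1$ and $k=2^{1+\lceil\sqrt\ell\rceil}$, PCM guarantees $\mathrm{SubOpt}(\hat\pi)\le\eta$. Its worst-case query count $N_{\rm PCM}$ satisfies*
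$$\log_2M(\varepsilon)-O(d\log(d\ell))\ \le\ N^\star(\eta)\ \le\ N_{\rm PCM}\ \le\ \log_2M(\varepsilon)+O(d\log d+d\sqrt\ell),$$
*with absolute constants. In particular, $N_{\rm PCM}\le N^\star(\eta)+O(d\log d+d\sqrt\ell)$.*

## 5 Conclusion

The optimal rate of PbRRL with error-free comparisons is $4^{-N/(d-1)}$, up to a polynomial factor in $d$. At high accuracy, a good policy thus takes half as many comparisons as VCMC needs. The results concern the number of queries only: PCM uses the model, and its tree can be exponentially large in $d$. Open questions include an efficient implementation, the exact power of $d$, and whether the term $d\sqrt\ell$ in Theorem 4.3 can be reduced.

## References

A. Abdelkader and D. M. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885, 2026.

Anonymous. Query-efficient preference-based robust reinforcement learning from pairwise comparisons. Manuscript under review, 2026.

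B. Armbruster and E. Delage. Decision making under uncertainty when preference information is incomplete. *Management Science*, 61(1):111–128, 2015.

S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *SODA*, pp. 270–288, 2017.

C. Boutilier, R. Patrascu, P. Poupart, and D. Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence*, 170:686–713, 2006.

E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1976.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

L. Ge, B. Juba, and Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. Preprint, 2024.

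E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38:933–967, 1959.

B. Klartag. On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 16:1274–1290, 2006.

A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

R. Seidel and U. Adamy. On the exact worst case query complexity of planar point location. *Journal of Algorithms*, 37:189–217, 2000.

H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, and M. R. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. In *NeurIPS*, 2023.

O. Toubia, J. R. Hauser, and D. I. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*, 41(1):116–131, 2004.

J. Wei, J. Liu, and H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.

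A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM Journal on Computing*, 9:343–347, 1980.

B. Zhu, M. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. In *ICML*, 2023.

I. Zilberstein, I. Anagnostides, Z. W. Sollie, A. Kilic, and T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620, 2026.

## A Proofs

Throughout, $B=1$. The function $g$ is nonnegative, affine in $z$, and convex and $2$-Lipschitz in $\theta$. It is at most $2$ on $\Theta_0\times K$.

### A.1 Proof of Lemma 2.6

*Proof.* Let $\theta_0$ minimize $f$ over $\widehat\Theta$, and let $z_0=z(\pi_0)$ for a policy $\pi_0$ that is optimal at $\theta_0$. For every $\theta\in\widehat\Theta$, Definition 2.5 gives
$$\langle\theta,z_0\rangle\ge f(\theta)-2\varepsilon\ge f(\theta_0)-2\varepsilon .$$
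The optimal value in (2) is therefore at least $f(\theta_0)-2\varepsilon$, so $\hat z=z(\hat\pi)$ satisfies $g(\theta_0,\hat z)\le2\varepsilon$.

The midpoint $y=(z_0+\hat z)/2$ then lies in $K(\theta_0,\varepsilon)\subseteq K(\theta^\star,2\varepsilon)$. Hence $g(\theta^\star,\hat z)\le2g(\theta^\star,y)\le4\varepsilon$. □

### A.2 Proof of Lemma 3.1

We first record two properties of $U_\theta$.

**Lemma A.1.** *Let $\theta\in\Theta_0$ and $u\in U_\theta$.*

*(a) If $h\ge\varepsilon$ and $z,z'\in K(\theta,h)$, then $|\langle u,z-z'\rangle|\le h$.*

*(b) We have $K(\theta,\varepsilon)\subseteq K(\theta+u,2\varepsilon)$.*

*Proof.* (a) Take $z_0\in K(\theta,0)$. The points $z_0+\frac\varepsilon h(z-z_0)$ and $z_0+\frac\varepsilon h(z'-z_0)$ lie in $K(\theta,\varepsilon)$. Thus $\frac\varepsilon h|\langle u,z-z'\rangle|\le\varepsilon$.

(b) Let $z\in K(\theta,\varepsilon)$ and $y\in K$. By (a),
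$$\langle\theta+u,y-z\rangle=g(\theta,z)-g(\theta,y)+\langle u,y-z\rangle\le\varepsilon-g(\theta,y)+\max\{\varepsilon,g(\theta,y)\}\le2\varepsilon .$$
Now maximize over $y$. □

*Proof of Lemma 3.1.* Let $\theta,\theta',z,z'$ be the points that define $v$. Then $\langle v,\theta\rangle=h$, while $\langle v,\theta'\rangle\le g(\theta',z')\le\varepsilon<h/2$. This proves the first claim.

Both $z$ and $z'$ are $\varepsilon$-optimal for some parameter in $A$. By (3), both lie in $K(x,h)$ for every $x\in A$. Lemma A.1(a) gives the second claim. □

### A.3 Proof of Proposition 3.2

*Proof.* **Part 1.** We show by induction that $\rho U_\theta\subseteq D$ for all $\theta\in A$. This holds at a root because $U_\theta\subseteq r\mathbb B$. Step 2 preserves it by Lemma 3.1. Cells and paddings only shrink, so the padded cells along a path are nested.

**Parts 2 and 3.** Suppose a linear function has a range of length $w>0$ on an $m$-dimensional convex body. Its value at a uniformly random point of the body then has density at most $m/w$. Indeed, take a level set where the density is $p$. The two cones joining this section to a maximizer and a minimizer occupy a fraction $pw/m$ of the body, so $pw/m\le1$.

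Apply this to $\langle v,\cdot\rangle$ on $E'=A+D'$ at a node that is not a leaf. By Lemma 3.1, the density is at most $2m/h$. The padded cell of child $j$ satisfies
$$A_j+D'\subseteq\{x\in E':c_{j-1}-\rho h\le\langle v,x\rangle\le c_j+\rho h\}. \tag{6}$$
Its volume is thus at most $(1/k+4m\rho)\operatorname{vol}E'\le(2/k)\operatorname{vol}(A+D)$. Part 2 follows by induction.

The density bound also shows that consecutive finite thresholds differ by at least $h/(2mk)>2\rho h$. By (6), a point lies in the padded cells of at most two children. Since padded cells are nested, Part 3 follows.

**Termination and correctness.** By Part 1, every padded cell contains a ball of radius $\rho\min(r,\varepsilon/2)$. Part 2 therefore bounds the depth.

A threshold search that ends at child $j$ has tested the thresholds separating it from its neighbors. By induction, $\widehat\Theta$ is contained in the cell of the current node. Leaves are $\varepsilon$-resolved, so Lemma 2.6 applies.

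**Query count.** By (4) and the Gilbert–Moore bound, moving from a node to a child costs at most $\log_2(\omega(\text{node})/\omega(\text{child}))$ queries. These costs telescope to the logarithm of the top weight. A leaf at depth $t$ contributes at most $4^{m+t}$ to that weight, which gives (5). □

### A.4 Proof of Theorem 3.3

Let $0<\varepsilon\le1$, and choose
$$k=32,\qquad\rho=\frac1{160m},\qquad s=\frac1{\sqrt d},\qquad r^2=\frac{s\varepsilon}{120d},\qquad\beta=\frac d\varepsilon .$$
For $x\in\mathcal H$, define
$$F(x)=\frac1\beta\ln\int_Ke^{\beta\langle x,z\rangle}\,dz,\qquad \Psi(x)=x+s\nabla F(x),\qquad J(x)=\det\big(I+s\nabla^2F(x)\big).$$
Here $dz$ is Lebesgue measure on the affine hull of $K$, or a unit mass if $K$ is a point. Derivatives are taken along $V$. The map $\Psi$ is a smoothed form of the parametrization behind Dudley (1974) and Bronshteyn & Ivanov (1976). Integrating the Hessian determinant of a log-Laplace transform follows Klartag (2006).

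Let $Z_x$ have density proportional to $e^{\beta\langle x,z\rangle}$ on $K$. Differentiating under the integral shows that $\nabla F(x)$ is the projection of $\mathbb EZ_x$ onto $V$, and that
$$u^\top\nabla^2F(x)u=\beta\operatorname{Var}\langle u,Z_x\rangle\qquad(u\in V). \tag{7}$$
In particular, $F$ is convex and $\|\nabla F\|_2\le1$.

The first lemma says that $J$ is large wherever $U_\theta$ is small. The square in its conclusion is what makes deep cells rare.

**Lemma A.2.** *If $\theta\in\Theta_0$ and $x\in\theta+U_\theta$, then*
$$J(x)\ge\left(\frac{\operatorname{vol}(r\mathbb B)}{\operatorname{vol}U_\theta}\right)^2.$$

*Proof.* Let $p$ be the density of $Z_x$ and $\bar z$ its mean. Fix $y\in K(\theta,\varepsilon)$. By Lemma A.1(b), $g(x,y)\le2\varepsilon$.

The map $\Gamma(z)=(1-1/d)z+y/d$ sends $K$ injectively into $K$, with Jacobian at least $(1-1/d)^d\ge1/4$. Also $g(x,\Gamma(z))\le g(x,z)+2\varepsilon/d$, which gives $p(\Gamma(z))\ge e^{-2}p(z)$. For $u\in V$, a change of variables and Jensen's inequality yield
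$$\operatorname{Var}\langle u,Z_x\rangle\ge\int_{\Gamma(K)}\langle u,z-\bar z\rangle^2p(z)\,dz\ge\frac{\mathbb E\langle u,\Gamma(Z_x)-\bar z\rangle^2}{4e^2}\ge\frac{\langle u,y-\bar z\rangle^2}{4e^2d^2}. \tag{8}$$

Now suppose that $u^\top(I+s\nabla^2F(x))u\le r^2$. Then $\|u\|_2\le r$, and (7) gives
$$\operatorname{Var}\langle u,Z_x\rangle\le\frac{r^2}{s\beta}=\frac{\varepsilon^2}{120d^2}.$$
By (8), any $y,y'\in K(\theta,\varepsilon)$ satisfy $|\langle u,y-y'\rangle|\le4e\varepsilon/\sqrt{120}\le\varepsilon$. Thus $u\in U_\theta$. We have shown that $U_\theta$ contains an ellipsoid of volume $\operatorname{vol}(r\mathbb B)/\sqrt{J(x)}$, which is the claim. □

The second lemma bounds the total mass of $J$ independently of $\varepsilon$.

**Lemma A.3.** *For $\Omega=\Theta_0+\rho r\mathbb B$, we have $\int_\Omega J\le\sqrt d\,(6e/m)^m$.*

*Proof.* Convexity of $F$ gives $\langle\Psi(x)-\Psi(x'),x-x'\rangle\ge\|x-x'\|_2^2$. Hence $\Psi$ is injective, and $\int_\Omega J=\operatorname{vol}\Psi(\Omega)$. Since $\rho r\le s$,
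$$\Psi(\Omega)\subseteq\Theta_0+2s\mathbb B\subseteq\{x\in\mathcal H:\|x\|_1\le3\}.$$
Dropping the last coordinate divides volumes by $\sqrt d$. It maps the last set into an $\ell_1$-ball of volume $6^m/m!\le(6e/m)^m$. □

*Proof of Theorem 3.3.* Put $\sigma=\operatorname{vol}(\rho r\mathbb B)$. We use the standard bounds
$$(2/\sqrt m)^m\le\operatorname{vol}\mathbb B\le(2\pi e/m)^{m/2}.$$

**Step 1: the roots.** Each grid cube has circumradius $\rho r$. The padded cell of a root therefore has volume at most $2^m\sigma$, and it lies in $\Omega$. If it contains a point $x$, then its cube lies in $x+3\rho r\mathbb B$. Comparing volumes, each point lies in at most $(3\sqrt m/2)^m\operatorname{vol}\mathbb B\le7^m$ padded root cells.

**Step 2: a deep node carries a large mass.** Let $(A,D)$ have depth $t$, let $E=A+D$, and pick $\theta\in A$. Set
$$w=\frac{\operatorname{vol}(r\mathbb B)}{\operatorname{vol}U_\theta}=\frac{\sigma}{\operatorname{vol}(\rho U_\theta)}.$$
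Parts 1 and 2 of Proposition 3.2 give $\operatorname{vol}(\rho U_\theta)\le16^{-t}2^m\sigma$, so $w\ge16^t2^{-m}$. By Lemma A.2,
$$\int_EJ\ \ge\ \int_{\theta+\rho U_\theta}J\ \ge\ \operatorname{vol}(\rho U_\theta)\,w^2=\sigma w\ \ge\ \sigma\,16^t2^{-m}. \tag{9}$$

**Step 3: counting.** By Step 1 and Part 3 of Proposition 3.2, each point of $\Omega$ lies in at most $7^m2^t$ padded cells of depth $t$. Summing (9) over these nodes gives
$$n_t\le8^{-t}\,\frac{14^m}{\sigma}\int_\Omega J .$$
Combine this with Lemma A.3, the bound $\sigma\ge(2\rho r/\sqrt m)^m$, and $2\sqrt d\le3^m$:
$$4^m\sum_t4^tn_t\le2\sqrt d\;56^m\left(\frac{480e\sqrt m}{r}\right)^m\le\left(\frac{2.2\cdot10^5\sqrt m}{r}\right)^m\le\left(\frac{2^{43}d^{5/2}}{\varepsilon}\right)^{m/2}.$$

By Proposition 3.2, PCM reaches suboptimality $4\varepsilon$ within $\frac m2\log_2(2^{43}d^{5/2}/\varepsilon)$ queries. Taking $\varepsilon=\eta/4$ proves the second claim with $C=2^{45}$.

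For the first claim, take $\varepsilon=2^{43}d^{5/2}4^{-N/m}$. If this value exceeds $1$, ask no queries, since every policy has suboptimality at most $2$. □

### A.5 Proof of Corollary 3.4

*Proof.* Let $L$ be the span of the differences of feasible trajectory features, and let $n=\dim L$. Fix $n+1$ trajectories with affinely independent features. Every nonzero vector of $L$ is a positive multiple of the feature difference of two lotteries over them. Also $K-K\subseteq L$, so $g(\theta,z)$ depends on $\theta$ only through its projection onto $L$.

If $N<n$, the claimed bound exceeds $2$. Otherwise, query the $n$ vectors of an orthonormal basis of $L$. Change their signs so that the coordinate vector $y$ of the projection of $\theta^\star$ is nonnegative. If $n\le1$, this identifies an optimal policy. If $y=0$, every policy is optimal.

In the remaining case, $y/\|y\|_1$ lies in the simplex of $\mathbb R^n$, and it is consistent with the responses to all cuts in $L$. Apply Theorem 3.3 with $N-n$ queries to the projected features in these coordinates. Since $\|y\|_1\le\sqrt n$, the suboptimality in the original problem is at most
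$$\sqrt n\cdot Cn^{5/2}\,4^{-(N-n)/(n-1)}\le16Cd^3\,4^{-N/(d-1)}.\qquad\square$$

### A.6 Proof of Theorem 4.1

Every convex body $K$ in the unit ball of $\mathbb R^d$ arises from an MDP. Take one state, action set $K$, and $\phi(s,a,s')=a/\sum_{t<T}\gamma^t$. The trajectory features then fill $K$, so Assumption 2.3 holds.

*Proof.* Let $K$ be the unit ball. Draw $y$ uniformly from the nonnegative part of the unit sphere, and put $\theta^\star=y/\|y\|_1$. For $z\in K$,
$$g(\theta^\star,z)=\frac{1-\langle y,z\rangle}{\|y\|_1}\ge\frac{\|y-z\|_2^2}{2\sqrt d}.$$

The part of the sphere within distance $a$ of $z$ lies on the boundary of the intersection of $K$ with a ball of radius $a$. Surface area is monotone under inclusion of convex bodies. Hence $\Pr(\|y-z\|_2\le a)\le2^da^m$.

Once its random seed is fixed, the strategy has at most $2^N$ possible outputs. Take $a=2^{-(N+d+1)/m}\ge2^{-N/m}/8$. With probability at least $1/2$, the point $y$ is farther than $a$ from all of these outputs. The expected suboptimality is thus at least
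$$\frac{a^2}{4\sqrt d}\ge\frac{4^{-N/m}}{256\sqrt d}.$$
Averaging over the seed completes the proof. □

### A.7 Proof of Proposition 4.2

*Proof.* Let the DM answer every tie with $+1$. Both parts use the following observation.

Suppose that $v$ is a unit vector and that $\theta,\theta'\in\Theta_0$ satisfy $\langle v,\theta\rangle=-\langle v,\theta'\rangle\ge a>0$. Let $K_{v,a}$ be the convex hull of $\pm v$ and the centered ball of radius $a/2$. In the corresponding MDP, $f(\theta)+f(\theta')\ge2a$, and $\langle\theta+\theta',z\rangle\le a$ for all $z\in K_{v,a}$. Every output therefore has suboptimality at least $a/2$ under $\theta$ or under $\theta'$.

**Part 1.** Let $q=m\lceil2^{N/m}\rceil\le2d\,2^{N/m}$. The simplex has $\binom{q+m}{m}>2^N$ points whose coordinates are multiples of $1/q$. Two of them, $\theta$ and $\theta'$, give the same responses, whatever the MDP.

Choose $j$ with $\theta_j-\theta'_j\ge1/q$. Let $v$ be the unit vector along $e_j-\frac{\theta_j+\theta'_j}2\mathbf 1$, a vector of norm at most $\sqrt d$. The observation applies with $a=1/(2q\sqrt d)$ and gives the stated bound.

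**Part 2.** Let $q=(m-1)\lceil2^{N/(m-1)}\rceil\le2d\,2^{N/(m-1)}$. Use the MDP of $K_{v,a}$ with $v=(\mathbf 1-2e_d)/\sqrt d$ and $a=1/(q\sqrt d)$. The simplex has $\binom{q+m-1}{m-1}>2^N$ points with $\theta_d=1/2$ whose coordinates are multiples of $1/(2q)$. Two of them give the same responses.

Take the coordinatewise maximum and minimum of their first $m$ coordinates. These have sums $1/2+b$ and $1/2-b$, where $1/(2q)\le b\le1/2$, so they extend to points $\theta,\theta'\in\Theta_0$. Each cut reads just one of the first $m$ coordinates, so $\theta$ and $\theta'$ also give the same responses. Finally, $\langle v,\theta\rangle=-\langle v,\theta'\rangle=2b/\sqrt d\ge a$, and the observation applies. □

### A.8 Proof of Theorem 4.3

*Proof.* Proposition 3.2 gives the accuracy guarantee, and hence $N^\star(\eta)\le N_{\rm PCM}$.

**Upper bound.** The padded root cell lies in a ball of radius $2$, and every padded cell contains a ball of radius $\rho\varepsilon/2$. By Proposition 3.2, the maximal depth $t^\star$ satisfies $(k/2)^{t^\star}\le(20mk/\varepsilon)^m$. Thus $t^\star=O(d\log d+d\sqrt\ell)$.

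Let $\theta$ and $x$ belong to one $\varepsilon$-resolved set. Lemma A.1(a) with $h=2\varepsilon$ gives $U_\theta\subseteq2U_x$, and by symmetry $U_x\subseteq2U_\theta$. For $z,z'\in K(x,\varepsilon)$, we have $|\langle x,z-z'\rangle|\le\varepsilon$ and $|\langle\theta,z-z'\rangle|\le2\varepsilon$. Since also $\|\theta-x\|_2\le\sqrt2$, we get $\theta-x\in3U_x$. Consequently,
$$\theta+\rho U_\theta\subseteq x+4U_x,\qquad\operatorname{vol}(\rho U_\theta)\ge(\rho/8)^m\operatorname{vol}(4U_x). \tag{10}$$

Choose one point $\theta$ in the cell of each node of depth $t$. By Proposition 3.2, the sets $\theta+\rho U_\theta$ cover no point more than $2^t$ times. By (10), any one resolved set contains the chosen points of at most $2^t(8/\rho)^m$ nodes. Hence $n_t\le2^t(40mk)^mM(\varepsilon)$, and (5) gives
$$N_{\rm PCM}\le\log_2M(\varepsilon)+m\log_2(160mk)+3t^\star+1 .$$
This is the claimed upper bound.

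**Lower bound.** The argument is an approximate version of face counting for linear decision trees (Yao & Rivest, 1980). Write $N=N^\star(\eta)$. The response sequences of an optimal strategy give at most $2^N$ nonempty polytopes that cover $\Theta_0$. Each has the form
$$\mathcal P=\{\theta\in\mathcal H:\lambda_i(\theta)\ge0,\ i=1,\dots,n\},\qquad n\le N+d,$$
with linear functions $\lambda_i$. Each also has an output $z_{\mathcal P}\in K$ with $g(\cdot,z_{\mathcal P})\le4\varepsilon$ on $\mathcal P$. We partition $\mathcal P$ into a small number of resolved sets.

Call $i$ *active* if $\lambda_i$ does not vanish identically on $\mathcal P$. At least one coordinate constraint of the simplex is active. Scale each active $\lambda_i$ to have maximum $1$ on $\mathcal P$, and let $c$ be the average of one maximizer for each. Put
$$\alpha=\varepsilon/16,\qquad\tilde\theta=(1-\alpha)\theta+\alpha c .$$
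For $\theta\in\mathcal P$, active $i$ and $z\in K$,
$$\alpha/n\le\lambda_i(\tilde\theta)\le1,\qquad|g(\tilde\theta,z)-g(\theta,z)|\le2\sqrt2\,\alpha\le\varepsilon/4. \tag{11}$$
Place two points of $\mathcal P$ in the same class if they have the same value of $\lfloor\log_{21/20}\lambda_i(\tilde\theta)\rfloor$ for every active $i$.

*Each class is resolved.* Let $\theta,\theta'$ share a class. For active $i$, the values $\lambda_i(\tilde\theta)$ and $\lambda_i(\tilde\theta')$ are within a factor $21/20$ of each other. For the other $i$, both values vanish. The points
$$y=21\tilde\theta-20\tilde\theta',\qquad y'=21\tilde\theta'-20\tilde\theta$$
therefore lie in $\mathcal P$.

Take $z\in K(\theta',\varepsilon)$, and write $g(x,z)=a(x)+b(x)$ with $a(x)=g(x,z_{\mathcal P})$ and $b(x)=\langle x,z_{\mathcal P}-z\rangle$. On $\mathcal P$, the function $a$ is convex with values in $[0,4\varepsilon]$, and $b$ is affine with $b\ge-4\varepsilon$. By (11), $b(\tilde\theta')\le g(\tilde\theta',z)\le5\varepsilon/4$. It follows that
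$$a(\tilde\theta)\le\tfrac{20}{21}a(\tilde\theta')+\tfrac1{21}a(y)\le a(\tilde\theta')+\tfrac{4}{21}\varepsilon,\qquad b(\tilde\theta)-b(\tilde\theta')=\frac{b(\tilde\theta')-b(y')}{20}\le\tfrac{21}{80}\varepsilon .$$
Adding these inequalities gives $g(\tilde\theta,z)\le5\varepsilon/4+\varepsilon/2$. By (11), $g(\theta,z)\le2\varepsilon$, as required.

*There are few classes.* By (11), the class of a point is determined by its position relative to $p=O(n\log(n/\varepsilon))$ hyperplanes in $\mathcal H$. An arrangement of $p$ hyperplanes in dimension $m$ has at most $(2p+1)^m$ faces of all dimensions. Taking $p$ for the largest value $n=N+d$, we obtain
$$M(\varepsilon)\le2^N(2p+1)^m .$$
Theorem 3.3 gives $N=O(d\log(d/\varepsilon))$, so $\log(2p+1)=O(\log(d\ell))$. Taking logarithms proves the lower bound. □
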